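# A Short Proof of Approximate Proportionality in Online Fair Division

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of dividing indivisible goods among $n$ agents when each good must be assigned on arrival. Choo et al. (2026) proved that if every agent's maximum item value (MIV) is known beforehand, then a deterministic algorithm achieves a $1/n$ approximation to proportionality up to one good (PROP1), even against an adaptive adversary. We give a new proof that takes a few lines. Each good is auctioned for artificial money, and the price is shared equally among the agents. An agent who lost too much value would end up holding more money than exists. The argument gives the better factor $n/(1+2n\ln n)$. It also yields the guarantees of Choo et al. for inexact predictions and for uniformly random allocation.

## 1 Introduction

A platform that distributes ad impressions, computing jobs or donations must often place each item before it sees the next. The *online fair division* model asks how fair the resulting allocation can be. Even PROP1, one of the mildest standard benchmarks, is difficult here. Without information about the future, an adaptive adversary rules out every approximation factor that depends only on the number of agents (Neoh and Teh, 2026; Du and Sun, 2026).

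One number per agent is enough to avoid this. The main theorem of Choo et al. (2026, Theorem 5.2) gives a deterministic online $\frac1n$-PROP1 algorithm that is told only each agent's largest value for a single good. The factor has since been raised to $1/2$ (Du and Sun, 2026) and $19/30$ (Neoh and Teh, 2026).

These proofs share a plan. They define a slack for each agent, with special bookkeeping for a good of maximum value. They combine the slacks into a potential function. They then show that, in every reachable state, some recipient's decrease in potential covers the increases of the other agents. In this work, we show that the theorem can be proved without any of these steps.

### 1.1 Our Contributions and Paper Outline

**1. An auction with MIV predictions (Section 3).** We prove the $\frac1n$-PROP1 guarantee for every $n\ge2$, deterministically, against adaptive adversaries, and without knowing the number of goods (Theorem 3.1). The algorithm stores one balance per agent and treats all goods alike. Its only invariant is that money is conserved, which holds by construction. The proof looks at a single agent and uses nothing beyond elementary inequalities.

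**2. Prediction error and random allocation (Sections 3 and 4).** Changing one line of the proof gives the error bound of Choo et al. (2026, Corollary 5.4). The algorithm stays the same and need not know the error (Corollary 3.2). Replacing conservation of money by Markov's inequality gives their Theorem 4.1 on random allocation, with a better constant (Corollary 4.1).

Our contribution is the simplicity of the argument, and we do not improve the best known factor. The auction differs from the algorithm of Choo et al. For completeness, Appendix A also verifies the guarantee for their particular algorithm. Nothing else depends on that appendix.

## 2 Preliminaries and Related Work

There are $n\ge2$ agents, indexed by $[n]=\{1,\dots,n\}$, and a finite nonempty set $G$ of goods, whose size the algorithm does not know. Agent $i$ has a nonnegative additive valuation $v_i$. When a good $g$ arrives, the algorithm learns $v_1(g),\dots,v_n(g)$ and assigns $g$ permanently to one agent. The outcome is a partition $(A_1,\dots,A_n)$ of $G$.

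### 2.1 Fairness Notions

For an allocation and an agent $i$, write

$$u_i=v_i(A_i),\qquad \ell_i=v_i(G\setminus A_i),\qquad c_i=\max_{g\in G\setminus A_i}v_i(g),$$

with $c_i=0$ if $A_i=G$. These are the value she won, the value she lost, and the value of the best good she lost.

**Definition 2.1 ($\alpha$-PROP1).** For $\alpha\in[0,1]$, an allocation is *$\alpha$-PROP1* if $u_i+c_i\ge\alpha\, v_i(G)/n$ for every agent $i$.

Equivalently, each agent either holds all the goods or reaches $\alpha\,v_i(G)/n$ by adding one outside good. An agent with $v_i(G)=0$ always meets this condition.

### 2.2 Maximum Item Value (MIV) Predictions

Let $v_i^{\max}=\max_{g\in G}v_i(g)$. Since agent $i$'s favorite good is either won or lost, every allocation satisfies

$$u_i+c_i\ge v_i^{\max}.\tag{1}$$

The algorithm receives predictions $p_1,\dots,p_n$ in advance. They are *perfect* if $p_i=v_i^{\max}$ for all $i$. They have *one-sided error* $\varepsilon\in[0,1)$ if $(1-\varepsilon)p_i\le v_i^{\max}\le p_i$ for all $i$.

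Rescaling a valuation does not affect Definition 2.1, so we divide $v_i$ by $p_i$ whenever $p_i>0$. If $p_i=0$, then $v_i$ is identically zero. From now on, all values lie in $[0,1]$.

### 2.3 Types of Adversaries

An *adaptive* adversary chooses each good, and when to stop, after seeing the earlier assignments. It must respect the stated accuracy of the predictions. A *non-adaptive* adversary fixes the sequence beforehand. A deterministic guarantee for every admissible sequence holds against both.

### 2.4 Other Related Work

**PROP1 with MIV Predictions.** Choo et al. (2026) set aside each agent's first maximum-valued good and minimize a sum of reciprocal slacks. Du and Sun (2026) obtain $1/2$ from a reciprocal potential, with three states per agent to track maximum-valued goods. Neoh and Teh (2026) keep the bookkeeping of Choo et al. They obtain $n/(n+\kappa)\ge1/2$ from a reciprocal potential when at most $\kappa$ agents value each good, and $19/30$ from a different potential.

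**Exponential Potentials.** The arguments closest to ours use exponential potentials, which Benadè et al. (2018) applied to online envy. Neoh and Teh (2026, Appendix D) combine an envy bound for a known horizon with a $\Theta(1/\log n)$-PROP1 guarantee, so a logarithmic factor is not itself new.

Du and Sun (2026, Section 3.1) use an exponential potential and observation (1) to obtain $\Omega(1/\log(n|G|))$-PROP1 without predictions. Fixing their scale at $p_i$ would give $\Omega(1/\log n)$. That route still needs the comparison of potential changes. Its target is also only $v_i(G)/(4n)$, so it misses the factor $1/n$ for small $n$. Chen (2026) scales an exponential potential by the best outside good. That quantity enters our analysis but not our algorithm.

**Bidding and Multiplicative Weights.** Giving a good to the highest bidder and compensating the others goes back to Knaster's procedure (Steinhaus, 1948). Money also circulates between players in Richman games (Lazarus et al., 1999). Babaioff et al. (2021) and Gorokh et al. (2021) derive individual fairness guarantees from bidding with artificial money. Staking a fraction of one's wealth and tracking its logarithm is the method of Kelly (1956). Our logarithmic estimates are standard for multiplicative weights (Cesa-Bianchi et al., 2007; Arora et al., 2012).

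## 3 Maximum Item Value (MIV) Predictions

Our algorithm simulates the following auction. The money is internal to the algorithm and plays no part in the agents' utilities.

> **Algorithm 1** (values normalized to $[0,1]$)
>
> Give every agent $i$ a balance $w_i=1$. When a good $g$ arrives:
>
> 1. Each agent $i$ bids $w_i\cdot v_i(g)$.
> 2. A highest bidder receives $g$ and pays her bid. Ties go to the lowest index.
> 3. The payment is divided equally among all $n$ agents, including the winner.

Losing valuable goods makes an agent richer at an exponential rate. Since there are only $n$ units of money, this can continue only if she also wins valuable goods.

**Theorem 3.1.** *Given perfect MIV predictions, Algorithm 1 returns an $\alpha$-PROP1 allocation with*

$$\alpha=\frac{n}{1+2n\ln n}\ \ge\ \frac1n.$$

*Proof.* No agent bids more than she has, and money is conserved, so every balance stays in $[0,n]$. Fix an agent $i$ with $v_i(G)>0$, and drop the subscript from $u_i,\ell_i,c_i$.

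When she wins a good of value $x$, her balance is multiplied by $1-x+x/n$. By concavity of the logarithm,

$$\ln(1-x+x/n)\ge -x\ln n.$$

When she loses a good of value $x$, the price is at least her own bid, so her balance is multiplied by at least $1+x/n$. Since $\ln(1+y)\ge y(1-y/2)$ for $y\ge0$, and $x/n\le c$,

$$\ln(1+x/n)\ge \frac{(2-c)\,x}{2n}.$$

Her balance starts at $1$ and ends at most $n$. Summing over the goods therefore gives

$$\frac{(2-c)\,\ell}{2n}\le (u+1)\ln n.\tag{2}$$

We have $c\le1$, and $u+c\ge1$ by (1). Hence

$$u+1=(u+c)+(1-c)\le(2-c)(u+c).\tag{3}$$

Substituting (3) into (2) and cancelling $2-c$ gives $\ell\le (2n\ln n)(u+c)$. Thus

$$v_i(G)=u+\ell\le(1+2n\ln n)(u+c),$$

which is $\alpha$-PROP1. Finally, $\ln n\le\sinh(\ln n)=\frac12(n-\frac1n)$, so $1+2n\ln n\le n^2$. ∎

The proof uses the existence of a good of value $1$ only in (3). Overestimated predictions therefore require no change to the algorithm.

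**Corollary 3.2.** *Given MIV predictions with one-sided error $\varepsilon\in[0,1)$, Algorithm 1 returns a $\beta$-PROP1 allocation with $\beta=\frac{1-\varepsilon}{n-\varepsilon/n}$, without being told $\varepsilon$.*

*Proof.* For an agent with $v_i(G)>0$, (1) now gives $u+c\ge1-\varepsilon$. So (3) holds with its right side divided by $1-\varepsilon$, while (2) is unchanged. Since $2n\ln n\le n^2-1$,

$$v_i(G)=u+\ell\le\Bigl(1+\frac{n^2-1}{1-\varepsilon}\Bigr)(u+c)=\frac{n}{\beta}\,(u+c).\qquad∎$$

**Discussion.** Inequality (2) compares the value lost with $u+1$, whereas PROP1 allows only $u+c$. These differ when the agent wins every good of value $1$, which is why the proofs described in the introduction track such goods. Here the discrepancy costs a factor $2-c$ in (3). The same factor appears in (2), because the logarithmic estimate is sharper when all lost goods are small. This cancellation lets one calculation cover every $n$, including $n=2$.

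## 4 Random Allocations

Let RAND assign each good independently to a uniformly random agent. Under this rule, the multipliers in the proof of Theorem 3.1 have mean one. Markov's inequality can therefore take the place of the money supply.

**Corollary 4.1.** *Let $\delta\in(0,1)$. Against a non-adaptive adversary, RAND returns a $\frac{1}{3\ln(n/\delta)}$-PROP1 allocation with probability at least $1-\delta$.*

*Proof.* For the analysis only, scale each nonzero valuation so that $v_i^{\max}=1$. The product

$$W_i=\prod_{g\in G}\Bigl(1+\frac{v_i(g)}n-v_i(g)\,\mathbf 1[g\in A_i]\Bigr)$$

has independent positive factors of mean $1$. By Markov's inequality and a union bound, $W_i\le n/\delta$ for all $i$ with probability at least $1-\delta$.

On this event, fix an agent with $v_i(G)>0$. The two logarithmic estimates in the proof of Theorem 3.1 give

$$\frac{(2-c)\,\ell}{2n}\le u\ln n+\ln W_i\le(u+1)\ln(n/\delta).$$

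By (3), $v_i(G)\le\bigl(1+2n\ln(n/\delta)\bigr)(u+c)$. This is at most $3n\ln(n/\delta)\,(u+c)$, because $n\ln(n/\delta)\ge2\ln2>1$. ∎

For comparison, Choo et al. (2026) obtain the factor $3/(32\ln(n/\delta))$ from Bernstein's inequality.

## 5 Conclusion

An auction with a fixed supply of money achieves $\frac1n$-PROP1 from MIV predictions. The same calculation covers inexact predictions and random allocation. The factor we prove still decays logarithmically in $n$. It would be interesting to know whether a different way of sharing the payment gives the known constant factors with an equally short proof.

## Appendix A The Algorithm of Choo et al.

Choo et al. (2026) state their theorem for a specific algorithm. We verify that statement here by condensing their own potential argument.

Let $g_i^*$ be the first good of value $1$ to agent $i$. If $H$ is the set of goods allocated so far and $A_i$ is her current bundle, put

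$$s_i=n^2+n+n^2\,v_i(A_i\setminus\{g_i^*\})-v_i(H\setminus\{g_i^*\}).$$

After cancelling a common factor, their potential $\phi_i$ equals $1/s_i$, both before and after $g_i^*$ arrives. Their algorithm chooses the recipient that minimizes the resulting value of $\Phi=\sum_i1/s_i$.

**Proposition A.1 (Choo et al., 2026).** *Given perfect predictions $p_1=\dots=p_n=1$, this algorithm returns a $\frac1n$-PROP1 allocation.*

*Proof.* We show by induction that all $s_i$ are positive and $\Phi\le1/(n+1)$. This holds initially, and it implies $s_i\ge n+1$ for every $i$.

For the next good $g$, let $x_i=0$ if $g=g_i^*$, and $x_i=v_i(g)$ otherwise. If agent $i$ loses $g$, then $s_i$ becomes $s_i-x_i>0$, and her term in $\Phi$ rises by

$$d_i=\frac{x_i}{s_i(s_i-x_i)}.$$

If she wins $g$, then $s_i$ becomes $s_i+(n^2-1)x_i$. This is at most $(n+1)(s_i-x_i)$, because $s_i\ge(n+1)x_i$. Her term therefore falls by

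$$\frac{(n^2-1)x_i}{s_i\bigl(s_i+(n^2-1)x_i\bigr)}\ge(n-1)\,d_i.$$

Giving $g$ to an agent with the largest $d_i$ thus does not increase $\Phi$, so neither does the algorithm's choice. This completes the induction.

At the end, $s_i\ge n+1$ rearranges to $v_i(G)\le n^2\,v_i(A_i\cup\{g_i^*\})$, and $v_i(A_i\cup\{g_i^*\})\le u_i+c_i$. ∎
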